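\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\sA}{{\mathcal A}}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\sF}{{\mathcal F}}
\newcommand{\sN}{{\mathcal N}}
\newcommand{\sR}{{\mathcal R}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Optimal regularity of boundary traces for a fluid-solid\\[1mm]
interaction model with a Lipschitz interface}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract:}
We study the linearized Navier-Stokes equations coupled with the Lam\'e system across a stationary Lipschitz interface $\Gamma$, in three dimensions. Let $\sA$ be the generator of the dynamics. We determine all $\alpha\ge0$, integers $k\ge0$, $q\in[1,\infty]$ and $s\in[0,1]$, endpoints included, for which the $k$-th time derivative of the interface velocity belongs to $L_q(0,T;H^s(\Gamma))$ for every initial state in $\sD(\sA^\alpha)$. We also show that, on short time intervals away from $t=0$, the average of the interface velocity against any fixed field with nonzero tangential part ranges over exactly $H^{\alpha+1/2}$. For the nonlinear model with stationary interface, we construct global finite energy solutions satisfying a strong energy inequality. The interface velocity of every such solution is locally of class $H^{1/2}$ in time, with values in $L_2(\Gamma)$, outside a closed set of times of zero $\frac12$-dimensional Hausdorff measure.}

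\section{Introduction}

When an elastic body performs small vibrations in a viscous incompressible fluid, the interface $\Gamma$ between the two media may be regarded as fixed. The resulting model couples a parabolic system for the fluid velocity $u$ with a hyperbolic system for the displacement $w$. The trace of $u$ on $\Gamma$ is the observation dual to a force applied on the interface, so its regularity governs the associated boundary control problems.

The basic difficulty is that a displacement of finite energy has no normal stress on $\Gamma$ in the sense of ordinary trace theory. Barbu, Gruji\'c, Lasiecka and Tuffaha \cite{BGLT} overcame it by a microlocal splitting of the stress. Lasiecka and Tuffaha \cite{LT} then obtained a pointwise in time (``singular'') estimate, at the price of a small loss of regularity. Bucci and Lasiecka \cite{BL1,BL2} reached the energy space $Y$. For smooth domains, the main theorem of \cite{BL2} writes $u=u_1+u_2$, where $u_1$ is the free Stokes flow, and asserts the following.
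\begin{itemize}
\item For data in $Y$, the $L_2(\Gamma)$-norm of $u_1(t)$ is $O(t^{-1/4-\delta})$ for all $\delta>0$, and $u_2|_\Gamma\in L_p(0,T;L_2(\Gamma))$ for all finite $p$.
\item For data in $\sD(\sA^\epsilon)$, $0<\epsilon<\frac14$, one has $u_2|_\Gamma\in C([0,T];L_2(\Gamma))$.
\item For data in $\sD(\sA^{1-\theta})$, $0<\theta<\frac14$, one has $u_t|_\Gamma\in L_q(0,T;L_2(\Gamma))$ if $q<4/(3+4\theta)$.
\end{itemize}
The closest later results known to us concern different systems. With a damping term in the transmission condition, Bucci \cite{Bu} obtained $u_2|_\Gamma\in H^{1/2+\epsilon/4}(0,T;L_2(\Gamma))$ in the second assertion, and the range $\theta<\frac12$, $q<4/(3+2\theta)$ in the third. For the one-dimensional heat-wave system with data above the energy level, Muha \cite{Mu} showed that the interface velocity is half a derivative smoother than the wave velocity.

The present paper gives the optimal form of the theorem of \cite{BL2}, for the undamped system and on Lipschitz domains. For instance, for $0\le\theta\le1$, the conclusion of the third assertion holds \emph{if and only if}
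\begin{equation}\label{e:range}
\theta\le\frac14\ \text{ and }\ q\le\frac4{1+4\theta},\qquad\text{or}\qquad
\frac14<\theta\le\frac12\ \text{ and }\ q<\frac4{1+4\theta}.
\end{equation}
This is one case of Theorem~\ref{t:main}, which covers all time derivatives and all spaces $H^s(\Gamma)$, $0\le s\le 1$. The first two assertions are replaced by $u_2|_\Gamma\in H^{\alpha+1/2}(0,T;L_2(\Gamma))$ for data in $\sD(\sA^\alpha)$. Conversely, \emph{every} scalar function of class $H^{\alpha+1/2}$ on a short interval away from $t=0$ is an averaged trace of a solution. The converse statements hold in every admissible geometry.

The proof reduces the problem to an equation on the interface, an idea used in one dimension in \cite{Mu}. Our splitting of the stress is a counterpart of the one in \cite{BGLT}, with a Rellich inequality in place of microlocal analysis. The multiplier is the classical one from the hidden regularity theory of \cite{LLT}; see \cite{RV,FM} for the Lam\'e system with smooth boundaries, and \cite{DKV} for elastostatics on Lipschitz domains. The combination of Rellich identities, duality and interpolation is familiar from bounds on Dirichlet-to-Neumann maps for the Helmholtz equation \cite{Sp}. Here the same Rellich inequality also gives a lower bound, which we transfer to the coupled system.

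The paper is organized as follows. Section~\ref{s:model} contains the setting, the main result and the estimates for the solid. Section~\ref{s:proof} proves the main result. Section~\ref{s:nonlinear} extends the energy level trace regularity to the nonlinear model, outside a small set of times.

\section{The model and the main result}\label{s:model}

\subsection{The PDE problem}

Let $\Omega_s\Subset\Omega\subset\mathbb R^3$ be bounded Lipschitz domains such that $\Omega_f=\Omega\setminus\overline{\Omega_s}$ is connected. Let $\Gamma=\partial\Omega_s$, and let $\nu$ be the unit normal exterior to $\Omega_s$. Put $\epsilon(w)=\frac12(\nabla w+\nabla w^T)$, $\sigma(w)=\lambda_0(\dv w)I+2\mu_0\epsilon(w)$ with constants $\lambda_0,\mu_0>0$, and $Pw=\dv\sigma(w)$. The system is
\begin{equation}\label{e:pde}
\begin{cases}
u_t-\dv\epsilon(u)+Lu+\nabla p=0,\quad \dv u=0&\text{in }\Omega_f,\\
w_{tt}=Pw&\text{in }\Omega_s,\\
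u=0&\text{on }\partial\Omega,\\
w_t=u,\quad\sigma(w)\nu=\epsilon(u)\nu-p\nu&\text{on }\Gamma,\\
(u,w,w_t)|_{t=0}=y_0=(u_0,w_0,z_0).
\end{cases}
\end{equation}
Here $L$ is any bounded operator from $V$ to $H$, the spaces defined below. This includes the Leray projection of the Oseen term $(v\cdot\nabla)u+(u\cdot\nabla)v$ considered in \cite{BL2}.

\subsection{Function spaces, the semigroup}

Spaces are complex, and inner products are conjugate linear in the second argument. Let
\[
V=\{\phi\in H^1(\Omega_f):\dv\phi=0,\ \phi|_{\partial\Omega}=0\},\qquad
Y=H\times H^1(\Omega_s)\times L_2(\Omega_s),
\]
where $H$ is the closure of $V$ in $L_2(\Omega_f)$. On either domain, $(\cdot,\cdot)$ and $|\cdot|_0$ denote the $L_2$ product and norm. Set $a_f(u,\phi)=(\epsilon(u),\epsilon(\phi))$ and $a_s(w,\psi)=(\sigma(w),\epsilon(\psi))$. By Korn's inequality, we may use the norms $|u|_1^2=a_f(u,u)$ on $V$ and $|w|_1^2=a_s(w,w)+|w|_0^2$ on $H^1(\Omega_s)$.

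The trace on $\Gamma$ is denoted by $\gamma$, and the norm of $H^s(\Gamma)$, $|s|\le1$, by $\|\cdot\|_s$. The pairing on $\Gamma$ is $\langle\cdot,\cdot\rangle$; inside it we omit $\gamma$. We have the standard inequality
\begin{equation}\label{e:trace}
\|\gamma\phi\|_s\le C|\phi|_0^{1/2-s}|\phi|_1^{1/2+s},\qquad \phi\in V,\quad 0\le s\le\tfrac12.
\end{equation}
If $w\in H^1(\Omega_s)$ and $Pw\in L_2(\Omega_s)$, then $\sigma(w)\nu\in H^{-1/2}(\Gamma)$ is defined by $\langle\sigma(w)\nu,\psi\rangle=a_s(w,\psi)+(Pw,\psi)$.

The Stokes operator $A:V\to V'$ is given by $(Au,\phi)=-a_f(u,\phi)$. In $H$ it is self-adjoint and negative definite, with compact resolvent. We write $\sD(A^\alpha)$ for the domain of $(-A)^\alpha$.

Let $\mathbb V=\{(\phi,\psi)\in V\times H^1(\Omega_s):\gamma\phi=\gamma\psi\}$. The generator of \cite{BGLT,BL2} has the following variational form. A state $y=(u,w,z)\in Y$ belongs to $\sD(\sA)$, with $\sA y=(f,z,h)\in Y$, if $(u,z)\in\mathbb V$ and
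\begin{equation}\label{e:generator}
(f+Lu,\phi)+(h,\psi)+a_f(u,\phi)+a_s(w,\psi)=0\qquad\forall(\phi,\psi)\in\mathbb V.
\end{equation}
Taking $(\phi,\psi)=(u,z)$, we find a number $\omega\ge1$, fixed from now on, such that
\[
\re(\sA y,y)_Y\le-\tfrac12|u|_1^2+(\omega-1)\|y\|_Y^2.
\]
For large real $\lambda$, elimination of $w$ turns $(\lambda-\sA)y=y_0$ into a coercive problem on $\mathbb V$. Hence $\sA$ generates a $C_0$-semigroup, by the Lumer-Phillips theorem. The solution $(u,w,w_t)=e^{\sA t}y_0$ of \eqref{e:pde} satisfies
\begin{equation}\label{e:energy}
\int_0^\infty e^{-2\omega t}|u(t)|_1^2\,dt\le\|y_0\|_Y^2.
\end{equation}
We put $\sD(\sA^0)=Y$. For $\alpha>0$, $\sD(\sA^\alpha)$ is the range, with the induced norm, of
\begin{equation}\label{e:power}
(\omega+1-\sA)^{-\alpha}=\int_0^\infty\varrho_\alpha(r)e^{(\sA-\omega)r}\,dr,
\end{equation}
where $\varrho_\alpha(r)=c_\alpha r^{\alpha-1}e^{-r}$ has integral one.

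\subsection{New results: optimal trace regularity for the fluid component}

\begin{theorem}[Main result]\label{t:main}
Let $\alpha\ge0$ and $0<T<\infty$, and let $u$ be the fluid component of $e^{\sA t}y_0$.
\begin{enumerate}
\item If $y_0\in\sD(\sA^\alpha)$, then $u(t)=e^{At}\tilde u_0+u_2(t)$, where $\tilde u_0\in\sD(A^\alpha)$ and
\begin{equation}\label{e:u2}
\gamma u_2\in H^{\alpha+(1-s)/2}(0,T;H^s(\Gamma)),\qquad0\le s\le\tfrac12.
\end{equation}
Both depend linearly and continuously on $y_0$. If $\alpha<\frac14$, one may take $\tilde u_0=u_0$, and $\|\gamma e^{At}u_0\|_0\le Ct^{\alpha-1/4}\|y_0\|_{\sD(\sA^\alpha)}$.

\item There is $T_0>0$, depending only on $\Omega_s,\lambda_0,\mu_0$, with the following property. Let $I\Subset(0,\infty)$ be an open interval of length less than $T_0$, and let $\phi\in L_2(\Gamma)$ satisfy $\phi\times\nu\not\equiv0$. Then
\[
\big\{\langle u(\cdot),\phi\rangle|_I:\ y_0\in\sD(\sA^\alpha)\big\}=H^{\alpha+1/2}(I).
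\]

\item Let $k\ge0$ be an integer, $1\le q\le\infty$, $0\le s\le1$, and set $\kappa=k-\alpha+\frac s2$. Then
\begin{equation}\label{e:member}
\partial_t^k\gamma u\in L_q(0,T;H^s(\Gamma))\qquad\text{for every }y_0\in\sD(\sA^\alpha)
\end{equation}
if and only if the following three conditions hold:
\begin{enumerate}
\item[(a)] $s\le\frac12$;
\item[(b)] $\kappa\le\frac12$;
\item[(c)] either $\frac1q>\kappa+\frac14$, or $\frac1q=\kappa+\frac14$ with $q\ge2$ and $(q,s)\ne(\infty,0)$.
\end{enumerate}
In that case the dependence on $y_0$ is continuous.
\end{enumerate}
\end{theorem}

Time derivatives are taken in the sense of distributions on $(0,T)$.

\begin{remark}
By Sobolev embedding, assertion 1 contains the first two assertions of \cite{BL2}. It removes the loss $\delta$ and gives H\"older continuity of order $\epsilon$ in place of continuity. Assertion 3 with $k=1$, $\alpha=1-\theta$, $s=0$ is \eqref{e:range}.

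Since $H^{1/2}(I)$ contains unbounded functions, assertion 2 shows that $\gamma u$ can be unbounded in $L_2(\Gamma)$ on any prescribed time interval when $y_0\in Y$. Thus the failure of the singular estimate at the energy level, pointed out in \cite[Section 1]{BL2}, occurs in every geometry. The hypothesis on $\phi$ cannot be omitted, because $\langle u,\nu\rangle=0$.
\end{remark}

\subsection{Boundary estimates for the elastic component}

We use the following approximation result \cite[Theorem 1.12]{Ve}. There are smooth domains $\Omega_j\Subset\Omega_s$ exhausting $\Omega_s$, with exterior normals $\nu_j$, and a smooth real field $m$ on $\mathbb R^3$, such that $m\cdot\nu_j\ge c>0$ on $\partial\Omega_j$ and $m\cdot\nu\ge c$ a.e.\ on $\Gamma$. The divergence theorem applied to $hm$ then gives
\begin{equation}\label{e:limsup}
\limsup_j\int_{\partial\Omega_j}h\le C\int_\Gamma h\qquad\text{for smooth }h\ge0.
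\end{equation}

\begin{lemma}\label{l:rellich}
Let $\Phi\in C^\infty(\mathbb R^3)$, $w-\Phi\in H_0^1(\Omega_s)$ and $Pw\in L_2(\Omega_s)$. Then $\sigma(w)\nu\in L_2(\Gamma)$ and
\[
c\|\sigma(w)\nu\|_0^2\le2\re(Pw,(m\cdot\nabla)w)+C|w|_1^2+C\|\nabla\Phi\|_0^2.
\]
\end{lemma}

\begin{proof}
Let $\zeta_j$ be the $a_s$-orthogonal projection of $w-\Phi$ onto $H_0^1(\Omega_j)$, and let $w_j=\Phi+\zeta_j$. Then $w_j\to w$ in $H^1(\Omega_s)$. Also $Pw_j=Pw$ in $\Omega_j$, so $w_j\in H^2(\Omega_j)$. Integration by parts shows that $2\re\int_{\Omega_j}Pw\cdot(m\cdot\nabla)\bar w_j$ equals
\[
\int_{\partial\Omega_j}\big[2\re\,\sigma(w_j)\nu_j\cdot(m\cdot\nabla)\bar w_j-(m\cdot\nu_j)\,\sigma(w_j):\epsilon(\bar w_j)\big]+O(|w_j|_1^2).
\]
On $\partial\Omega_j$ we have $\nabla\zeta_j=d\otimes\nu_j$, where $d$ is the normal derivative. The part of the integrand that is quadratic in $d$ equals
\[
(m\cdot\nu_j)\big(\mu_0|d|^2+(\lambda_0+\mu_0)|d\cdot\nu_j|^2\big),
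\]
and the rest is $O(|d||\nabla\Phi|+|\nabla\Phi|^2)$. So the integrand is at least $c|\sigma(w_j)\nu_j|^2-C|\nabla\Phi|^2$.

For smooth $\psi$, Green's formula gives $\int_{\partial\Omega_j}\sigma(w_j)\nu_j\cdot\bar\psi\to\langle\sigma(w)\nu,\psi\rangle$. The lemma follows from the Cauchy-Schwarz inequality and \eqref{e:limsup}, applied to $|\psi|^2$ and $|\nabla\Phi|^2$.
\end{proof}

For $f\in H^{1/2}(\Gamma)$, and for $\re\lambda>0$ or $\lambda=0$, let $z=D_\lambda f\in H^1(\Omega_s)$ solve $Pz=\lambda^2z$, $\gamma z=f$. For $\re\lambda>0$, put $Z(\lambda)f=\lambda^{-1}\sigma(z)\nu$ and
\[
E_\lambda(z)^2=|z|_0^2+|\lambda|^{-2}|z|_1^2,\qquad
[f]_\lambda^2=\|f\|_0^2+|\lambda|^{-1}\|f\|_{1/2}^2.
\]
Since $\langle Z(\lambda)f,\psi\rangle=\lambda(z,\psi)+\lambda^{-1}a_s(z,\psi)$, we have $Z(\lambda)^*=Z(\bar\lambda)$. Moreover, on any fixed line $\re\lambda=\mathrm{const}\ge1$,
\begin{equation}\label{e:positive}
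\re\langle Z(\lambda)f,f\rangle=\re\lambda\,\big(|z|_0^2+|\lambda|^{-2}a_s(z,z)\big)\asymp E_\lambda(z)^2.
\end{equation}
The same coercivity shows that $D_\lambda$ is well defined.

\begin{lemma}\label{l:Z}
Uniformly on such a line, for $f,g\in H^{1/2}(\Gamma)$,
\begin{align}
|\langle Z(\lambda)f,g\rangle|&\le C[f]_\lambda[g]_\lambda,\label{e:Zupper}\\
\|f\|_0&\le CE_\lambda(D_\lambda f)+C|\lambda|^{-1/2}\|f\|_{1/2}.\label{e:Zlower}
\end{align}
\end{lemma}

\begin{proof}
First let $f=\gamma\Phi$ with $\Phi$ smooth, and let $z=D_\lambda f$. Then
\begin{multline*}
2\re(Pz,(m\cdot\nabla)z)=\re(\lambda^2)\Big(\int_\Gamma m\cdot\nu\,|f|^2-\int_{\Omega_s}(\dv m)|z|^2\Big)\\
-2\im(\lambda^2)\im(z,(m\cdot\nabla)z).
\end{multline*}
Here $\re(\lambda^2)=-|\lambda|^2+O(1)$ and $\im(\lambda^2)=O(|\lambda|)$. Dividing the inequality of Lemma~\ref{l:rellich} by $|\lambda|^2$, we obtain
\[
\|Z(\lambda)f\|_0^2+\|f\|_0^2\le CE_\lambda(z)^2+C|\lambda|^{-2}\|\nabla\Phi\|_0^2.
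\]
Every $f\in H^1(\Gamma)$ is an $H^1(\Gamma)$-limit of traces of smooth $\Phi_n$ with $\|\nabla\Phi_n\|_0\le C\|f\|_1$. Indeed, it suffices to localize to graph charts, extend constantly in the vertical direction, mollify and cut off. Hence
\begin{equation}\label{e:ZH1}
\|Z(\lambda)f\|_0^2+\|f\|_0^2\le CE_\lambda(D_\lambda f)^2+C|\lambda|^{-2}\|f\|_1^2,\qquad f\in H^1(\Gamma).
\end{equation}
By \eqref{e:positive} and Young's inequality, $\|Z(\lambda)f\|_0\le C(\|f\|_0+|\lambda|^{-1}\|f\|_1)$.

Let $\Lambda\ge1$ be a self-adjoint operator on $L_2(\Gamma)$ with domain $H^1(\Gamma)$, so that $\|\Lambda^sf\|_0\asymp\|f\|_s$, and let $K=1+|\lambda|^{-1}\Lambda$. We have shown that $Z(\lambda)K^{-1}$ is uniformly bounded on $L_2(\Gamma)$. By duality so is $K^{-1}Z(\lambda)$, and by interpolation so is $K^{-1/2}Z(\lambda)K^{-1/2}$. This is \eqref{e:Zupper}.

Finally, split $f=f_1+f_2$ according to $\Lambda\le|\lambda|$ and $\Lambda>|\lambda|$. Then
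\[
|\lambda|^{-1}\|f_1\|_1+[f_2]_\lambda\le C|\lambda|^{-1/2}\|f\|_{1/2},
\]
and $E_\lambda(D_\lambda f_2)\le C[f_2]_\lambda$ by \eqref{e:positive} and \eqref{e:Zupper}. Applying \eqref{e:ZH1} to $f_1$ gives \eqref{e:Zlower}.
\end{proof}

Let $X=H_0^1(\Omega_s)\times L_2(\Omega_s)$, with squared norm $a_s(w,w)+|z|_0^2$. The clamped Lam\'e system defines a unitary group $U(t)$ on $X$. For $\xi$ in the domain of its generator, write $U(t)\xi=(w(t),w_t(t))$ and $(S\xi)(t)=\sigma(w(t))\nu$. A hat denotes the Laplace transform over $(0,\infty)$, and $\sF$ denotes the Fourier transform in time, with kernel $e^{-i\tau t}$.

\begin{lemma}\label{l:S}
The operator $S$ extends to $X$, and $\int_t^{t+1}\|S\xi\|_0^2\le C\|\xi\|_X^2$ for all $t\in\mathbb R$. Moreover, there is $T_0\in(0,1]$ such that
\begin{equation}\label{e:Slower}
\|F\|_{L_2(\mathbb R;L_2(\Gamma))}\le C\sup_{\|\xi\|_X\le1}\Big|\int\langle S\xi,F\rangle\,dt\Big|+C\|F\|_{H^{-1/2}(\mathbb R;H^{1/2}(\Gamma))}
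\end{equation}
whenever $F\in L_2(\mathbb R;H^{1/2}(\Gamma))$ is supported in an interval of length $T_0$.
\end{lemma}

\begin{proof}
The first claim follows by integrating Lemma~\ref{l:rellich} in time, with $\Phi=0$, because
\[
2\re(w_{tt},(m\cdot\nabla)w)=\frac d{dt}\,2\re(w_t,(m\cdot\nabla)w)+\int_{\Omega_s}(\dv m)|w_t|^2.
\]

Let $\sN$ be the supremum in \eqref{e:Slower}. Since $U$ is unitary, we may translate $F$ so that its support lies in $[0,T_0]$. Define $\Xi(t)\in X$ by
\[
(\xi,\Xi(t))_X=\int_0^t\langle(S\xi)(r-t),F(r)\rangle\,dr.
\]
Then $\|\Xi(t)\|_X\le C\|F\|_{L_2(\mathbb R;L_2(\Gamma))}$ for $t\le T_0$, while $\|\Xi(t)\|_X=\sN$ for $t\ge T_0$.

Let $\re\lambda=1$, $\xi=(w_0,z_0)$ and $z=D_\lambda\hat F(\lambda)$. By Fubini's theorem, $(\xi,\hat\Xi(\lambda))_X=\langle\sigma(\zeta)\nu,z\rangle$, where $\zeta\in H_0^1(\Omega_s)$ is the Laplace transform of $w(-t)$ at $\bar\lambda$. Thus $P\zeta=\bar\lambda^2\zeta-\bar\lambda w_0+z_0$. Since $a_s(\psi,z)=-\bar\lambda^2(\psi,z)$ for $\psi\in H_0^1(\Omega_s)$, Green's formula gives
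\[
(\xi,\hat\Xi)_X=(z_0,z)+\bar\lambda^{-1}a_s(w_0,z),\qquad\text{that is,}\qquad
\hat\Xi=\big(\lambda^{-1}(z-D_0\hat F),\,z\big).
\]
Consequently $E_\lambda(z)\le C\|\hat\Xi\|_X+C|\lambda|^{-1}\|\hat F\|_{1/2}$. Insert this in \eqref{e:Zlower} and use Plancherel's theorem:
\[
\|F\|_{L_2(\mathbb R;L_2(\Gamma))}^2\le CT_0\|F\|_{L_2(\mathbb R;L_2(\Gamma))}^2+C\sN^2+C\|F\|_{H^{-1/2}(\mathbb R;H^{1/2}(\Gamma))}^2.
\]
The constant does not depend on $T_0\le1$. Choose $T_0$ so that $CT_0\le\frac12$.
\end{proof}

\begin{lemma}\label{l:split}
Let $\re\lambda=\omega$ and $(w_0,z_0)\in H^1(\Omega_s)\times L_2(\Omega_s)$. Suppose that $w,z\in H^1(\Omega_s)$ satisfy $\lambda w-z=w_0$ and $\lambda z-Pw=z_0$. Put $w_*=D_0\gamma w_0$ and $\xi=(w_0-w_*,z_0)\in X$. Then
\begin{equation}\label{e:split}
\sigma(w)\nu=\widehat{S\xi}(\lambda)+\lambda^{-1}\sigma(w_*)\nu+Z(\lambda)\gamma z.
\end{equation}
\end{lemma}

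\begin{proof}
Let $\zeta$ be the Laplace transform of the first component of $U(t)\xi$. By density, $\sigma(\zeta)\nu=\widehat{S\xi}$. The functions $w$ and $\zeta+\lambda^{-1}w_*+\lambda^{-1}D_\lambda\gamma z$ have the same trace, and $\lambda^2-P$ maps both to $\lambda w_0+z_0$. They are therefore equal.
\end{proof}

\section{Proof of the main result}\label{s:proof}

We first collect some facts about the Stokes operator. From now on $\lambda=\omega+i\tau$, $\tau\in\mathbb R$. Put $|\phi|_{(\lambda)}^2=|\lambda||\phi|_0^2+|\phi|_1^2$ on $V$, and let $|\cdot|_{(\lambda)}^*$ be the dual norm. Let $R(\lambda)=(\lambda-A)^{-1}:V'\to V$. From $\big|\lambda|\phi|_0^2+|\phi|_1^2\big|\ge2^{-1/2}|\phi|_{(\lambda)}^2$ and \eqref{e:trace} we get
\begin{equation}\label{e:resolvent}
|R(\lambda)f|_{(\lambda)}\le\sqrt2\,|f|_{(\lambda)}^*,\qquad
\|\gamma\phi\|_s\le C|\lambda|^{s/2-1/4}|\phi|_{(\lambda)}\quad(0\le s\le\tfrac12).
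\end{equation}
In particular, $[\gamma\phi]_\lambda\le C|\lambda|^{-1/4}|\phi|_{(\lambda)}$ and $|R(\lambda)\gamma^*g|_0\le C|\lambda|^{-3/4}\|g\|_0$. The operator $G(\lambda)=\gamma R(\lambda)\gamma^*$ has adjoint $G(\bar\lambda)$ and derivative $-\gamma R(\lambda)^2\gamma^*$. Hence
\begin{equation}\label{e:G}
\|G(\lambda)g\|_s\le C|\lambda|^{(s-1)/2}\|g\|_0\quad(0\le s\le\tfrac12),\qquad
\|G'(\lambda)g\|_0\le C|\lambda|^{-3/2}\|g\|_0.
\end{equation}

Let $\sX^\alpha=H^{\alpha+3/4}(\mathbb R;H)\cap H^{\alpha+1/4}(\mathbb R;V)$, with squared norm $\int|\lambda|^{2\alpha+1/2}|\sF f|_{(\lambda)}^2\,d\tau$. Let $\sX^\alpha(J)$ be the space of restrictions to a bounded interval $J$. By \eqref{e:resolvent},
\begin{equation}\label{e:Xtrace}
\gamma:\sX^\alpha(J)\to H^{\alpha+(1-s)/2}(J;H^s(\Gamma))\quad\text{is bounded for }0\le s\le\tfrac12.
\end{equation}

The lower bounds will be tested on two families $(\phi_\delta)$, both bounded in $L_2(\Gamma)$.
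\begin{itemize}
\item[(F1)] $\phi_\delta=\phi$, a fixed field with $\phi\times\nu\not\equiv0$.
\item[(F2)] $\phi_\delta=\delta^{-1}\mathbf 1_{\Gamma\cap B(x_0,\delta)}\,e_1$, where $x_0\in\Gamma$.
\end{itemize}
For (F2), the embedding $L_{2/(1+s)}(\Gamma)\subset H^{-s}(\Gamma)$ gives
\begin{equation}\label{e:bump}
\|\phi_\delta\|_{-s}\le C\delta^s,\qquad0\le s\le\tfrac12.
\end{equation}

\begin{lemma}\label{l:test}
For either family there are $c,C>0$ and $K>1$ such that the following hold for small $\delta$.
\begin{enumerate}
\item[(i)] $\|G(\lambda)\phi_\delta\|_0\ge c\delta$ whenever $|\lambda|\le2\delta^{-2}$.
\item[(ii)] There is $b_\delta$ in the spectral subspace of $-A$ for $[K^{-1}\delta^{-2},K\delta^{-2}]$ such that $|b_\delta|_0\le C\delta^{1/2}$ and $\re\langle e^{At}b_\delta,\phi_\delta\rangle\ge c$ for $0\le t\le c\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $\psi_\delta\in V$ with
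\begin{equation}\label{e:psi}
|\psi_\delta|_0+\delta|\psi_\delta|_1\le C\delta^{1/2},\qquad\re\langle\psi_\delta,\phi_\delta\rangle\ge c.
\end{equation}
For (F2), take $\psi_\delta=\delta^{-1}\Psi((x-x_0)/\delta)$, where $\Psi\in C_c^\infty(\mathbb R^3)$ is solenoidal and equals $e_1$ on the unit ball.

For (F1), choose a chart away from $\partial\Omega$ in which $\Gamma$ is the graph $x_3=\varphi(x')$ and $\phi\times n\not\equiv0$, where $n=(-\nabla\varphi,1)$. There is a smooth field $\Theta$, supported in the chart, with $\langle n\times\Theta,\phi\rangle=1$. Let $\varphi_\delta$ be the mollification of $\varphi$ at scale $\delta$, and let $r_\delta=x_3-\varphi_\delta(x')$. Then $|r_\delta|\le M\delta$ on the graph, and $|\nabla r_\delta|+\delta|\nabla^2r_\delta|\le C$. Take $\eta\in C_c^\infty(\mathbb R)$ with $\eta(r)=r$ for $|r|\le M+1$, and set
\[
\psi_\delta=\operatorname{curl}\big(\delta\,\eta(r_\delta/\delta)\,\Theta\big).
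\]
This field is $O(1)$, its gradient is $O(\delta^{-1})$, and its support has volume $O(\delta)$. Its trace is $\nabla r_\delta\times\Theta+O(\delta)$, which tends to $n\times\Theta$ in $L_2(\Gamma)$. So \eqref{e:psi} holds.

For (i), put $f=R(\lambda)\gamma^*\phi_\delta$. Then
\[
c\le|\langle\phi_\delta,\psi_\delta\rangle|\le|f|_{(\lambda)}|\psi_\delta|_{(\lambda)}\le C\delta^{-1/2}|f|_{(\lambda)},
\]
while $|f|_{(\lambda)}^2\le\sqrt2\,|\langle\phi_\delta,f\rangle|\le C\|G(\lambda)\phi_\delta\|_0$.

For (ii), let $b_\delta$ be the spectral projection of $\psi_\delta$ on the stated interval. By \eqref{e:trace} and \eqref{e:psi}, the two discarded parts have traces of norm at most $CK^{-1/4}$ in $L_2(\Gamma)$. Likewise, $\|\gamma(e^{At}b_\delta-b_\delta)\|_0\le CKt\delta^{-2}$. Choose first $K$ large and then $t\delta^{-2}$ small.
\end{proof}

\noindent{\em Proof of Theorem~\ref{t:main}.}

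\smallskip\noindent
1. {\em The decomposition.} Let $y_0\in Y$ and $u_2=u-e^{At}u_0$. Applying \eqref{e:generator} to $(\hat u,\hat w,\hat z)=(\lambda-\sA)^{-1}y_0$ gives $\lambda\hat z-P\hat w=z_0$, $\gamma\hat z=\gamma\hat u$ and
\begin{equation}\label{e:u2hat}
\hat u_2=-R(\lambda)\big(L\hat u+\gamma^*\sigma(\hat w)\nu\big).
\end{equation}
We have $|L\hat u|_{(\lambda)}^*\le C|\lambda|^{-1/2}|\hat u|_1$. By \eqref{e:split}, \eqref{e:Zupper} and \eqref{e:resolvent},
\begin{equation}\label{e:stress}
|\lambda|^{1/4}|\gamma^*\sigma(\hat w)\nu|_{(\lambda)}^*\le C\big(\|\widehat{S\xi}\|_0+|\lambda|^{-3/4}|w_0|_1+|\hat u|_1\big).
\end{equation}
The right-hand side is square integrable in $\tau$, by Lemma~\ref{l:S} and \eqref{e:energy}. Therefore
\begin{equation}\label{e:X0}
\|\mathbf 1_{t>0}e^{-\omega t}u_2\|_{\sX^0}\le C\|y_0\|_Y.
\end{equation}

For $\alpha>0$, write $y_0=(\omega+1-\sA)^{-\alpha}y_0^\flat$, and mark with $\flat$ the solution starting from $y_0^\flat\in Y$. By \eqref{e:power},
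\begin{equation}\label{e:convolution}
e^{-\omega t}u(t)=\int_0^\infty\varrho_\alpha(r)e^{-\omega(t+r)}u^\flat(t+r)\,dr,\qquad t>0.
\end{equation}
This convolution has Fourier multiplier $(1-i\tau)^{-\alpha}$, so it maps $\sX^0$ into $\sX^\alpha$. Inserting $u^\flat=e^{At}u_0^\flat+u_2^\flat$, we obtain for every $\alpha\ge0$
\begin{equation}\label{e:decomp}
u=e^{At}\tilde u_0+u_2,\qquad\tilde u_0=(\omega+1-A)^{-\alpha}u_0^\flat,\qquad u_2\in\sX^\alpha(0,T).
\end{equation}
Now \eqref{e:u2} follows from \eqref{e:Xtrace}.

Suppose that $0\le\alpha<\frac14$. For an eigenvalue $\mu$ of $-A$, put $W=|\lambda|^{2\alpha+1/2}(|\lambda|+\mu)$. Then
\[
\int\frac{d\tau}W\le C\mu^{-2\alpha-1/2},\qquad
\int\frac{W\mu^2}{(\mu^2+\tau^2)^2}\,d\tau\le C\mu^{2\alpha+1/2}.
\]
Expand in eigenfunctions. The first bound and the Cauchy-Schwarz inequality show that $u_0-\tilde u_0=u_2(0)\in\sD(A^{\alpha+1/4})$. The second, applied to the even extension $e^{A|t|}d$, shows that
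\begin{equation}\label{e:even}
d\in\sD(A^{\alpha+1/4})\ \Longrightarrow\ e^{At}d\in\sX^\alpha(0,T).
\end{equation}
Both statements come with norm bounds. We may therefore replace $\tilde u_0$ by $u_0$. The pointwise estimate is proved in the next step.

\medskip\noindent
2. {\em Sufficiency in assertion 3.} Assume (a) and (b). By \eqref{e:u2}, $\partial_t^k\gamma u_2\in H^{1/2-\kappa}(0,T;H^s(\Gamma))$. Hence
\begin{equation}\label{e:u2Lq}
\partial_t^k\gamma u_2\in L_q(0,T;H^s(\Gamma))\qquad\text{if }1/q>\kappa.
\end{equation}
Put $\beta=\kappa+\frac14$. Let $d_j$ be the spectral projection of $\tilde u_0$ for $[2^j,2^{j+1})$, and let $c_j=2^{j\alpha}|d_j|_0$. Then $(c_j)\in\ell_2$, and $c_j=0$ for $j$ below a fixed integer. By \eqref{e:trace},
\begin{equation}\label{e:dyadic}
\|\gamma A^ke^{At}\tilde u_0\|_s\le C\sum_j2^{j\beta}e^{-2^jt}c_j.
\end{equation}
For $\beta>0$ the sum is $O(t^{-\beta})$. With $k=s=0$, this completes the proof of assertion 1.

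If $\beta<1/q$, the $L_q$ norms of the terms in \eqref{e:dyadic} are summable. If $\beta=1/q$ and $2\le q<\infty$, the norm of the sum in $L_q(2^{-i},2^{1-i})$ is at most
\[
\sum_j2^{(j-i)/q}\exp(-2^{j-i})\,c_j.
\]
This is the convolution of an $\ell_1$ sequence with an $\ell_2$ sequence, so it lies in $\ell_2\subset\ell_q$. Finally, if $\beta=0$ and $s>0$, then $A^ke^{At}\tilde u_0$ is bounded in $\sD(A^{1/4+s/2})=[H,V]_{1/2+s}\subset H^{1/2+s}(\Omega_f)$, and its trace is bounded in $H^s(\Gamma)$. Together with \eqref{e:u2Lq}, this covers all cases of (c).

\medskip\noindent
3. {\em A lower bound for the coupled system.} Let $I\Subset(0,\infty)$ have length less than $T_0$. For $g\in C_c^\infty(I;L_2(\Gamma))$, let $\|g\|_{(r)}$ be the norm in $H^r(\mathbb R;L_2(\Gamma))$, and put
\[
\sN_\alpha(g)=\sup\Big\{\Big|\int e^{-\omega t}\langle u,g\rangle\,dt\Big|:\ \|y_0\|_{\sD(\sA^\alpha)}\le1\Big\}.
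\]
We claim that
\begin{equation}\label{e:lower}
\Big(\int|\lambda|^{-2\alpha}\|G(\bar\lambda)\sF g(\tau)\|_0^2\,d\tau\Big)^{1/2}\le C\sN_\alpha(g)+C\|g\|_{(-\alpha-3/4)}.
\end{equation}

Take $y_0^\flat=(0,\xi)$ with $\|\xi\|_X\le1$. Then $u^\flat=u_2^\flat$, and \eqref{e:u2hat} and \eqref{e:split} give
\[
\gamma\hat u^\flat=-G(\lambda)\widehat{S\xi}-\rho,\qquad\rho=\gamma R(\lambda)\big(L+\gamma^*Z(\lambda)\gamma\big)\hat u^\flat.
\]
By \eqref{e:Zupper} and \eqref{e:resolvent}, $\|\rho\|_0\le C|\lambda|^{-3/4}|\hat u^\flat|_{(\lambda)}$. So $\int|\lambda|^2\|\rho\|_0^2\,d\tau\le C$, by \eqref{e:X0}.

Let $M(\tau)=(1+i\tau)^{-\alpha}G(\bar\lambda)$, and define $F$ by $\sF F=M\sF g$. Then \eqref{e:convolution} and Plancherel's theorem yield
\begin{equation}\label{e:pairing}
\int e^{-\omega t}\langle u,g\rangle\,dt=-\int_0^\infty e^{-\omega t}\langle S\xi,F\rangle\,dt+O(\|g\|_{(-\alpha-1)}).
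\end{equation}
Choose $\chi\in C_c^\infty(0,\infty)$ equal to one on $I$ and supported in an interval of length $T_0$. Since $g=\chi g$,
\[
\sF(F-\chi F)(\tau)=\frac1{2\pi}\int\sF\chi(\tau-\tau')\big(M(\tau)-M(\tau')\big)\sF g(\tau')\,d\tau'.
\]
By \eqref{e:G}, $\|M'(\tau)\|\le C(1+|\tau|)^{-\alpha-3/2}$, whence
\[
\|M(\tau)-M(\tau')\|\le C(1+|\tau-\tau'|)^{\alpha+5/2}(1+|\tau'|)^{-\alpha-3/2}.
\]
Young's inequality gives the first of the following bounds, and \eqref{e:G} with $s=\frac12$ gives the second:
\[
\|F-\chi F\|_{(0)}\le C\|g\|_{(-\alpha-3/2)},\qquad
\|F\|_{H^{-1/2}(\mathbb R;H^{1/2}(\Gamma))}\le C\|g\|_{(-\alpha-3/4)}.
\]
Thus $F$ may be replaced by $\chi F$ in \eqref{e:pairing}. Applying \eqref{e:Slower} to $e^{-\omega t}\chi F$, we find $\|F\|_{(0)}\le C\sN_\alpha(g)+C\|g\|_{(-\alpha-3/4)}$. This is \eqref{e:lower}.

\medskip\noindent
4. {\em Proof of assertion 2.} We use a compactness-uniqueness argument, in the spirit of \cite{BLR}. The map $\sR_Iy_0=e^{-\omega t}\langle u(t),\phi\rangle|_I$ is bounded from $\sD(\sA^\alpha)$ into $H^{\alpha+1/2}(I)$, by assertion 1 and the smoothness of $e^{At}\tilde u_0$ for $t>0$. The dual of $H^{\alpha+1/2}(I)$ is the closure of $C_c^\infty(I)$ in $H^{-\alpha-1/2}(\mathbb R)$, and $\|\sR_I^*h\|=\sN_\alpha(h\phi)$ for $h\in C_c^\infty(I)$.

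Lemma~\ref{l:test}(i) for (F1), with $\delta=|\lambda|^{-1/2}$, gives $\|G(\bar\lambda)\phi\|_0\ge c|\lambda|^{-1/2}$ for large $|\tau|$. Hence \eqref{e:lower} implies
\[
\|h\|_{H^{-\alpha-1/2}(\mathbb R)}\le C\|\sR_I^*h\|+C\|h\|_{H^{-\alpha-3/4}(\mathbb R)}.
\]
On distributions supported in $\bar I$, the last norm is compact relative to the first. So $\sR_I^*$ has closed range and finite dimensional kernel.

The same is true for a slightly larger interval $I'\Supset I$. Suppose that $\sR_I^*h=0$. Since $e^{\sA r}$ preserves $\sD(\sA^\alpha)$, all translates $h(\cdot-r)$ with small $r>0$ lie in $\ker\sR_{I'}^*$. Distinct translates of a nonzero compactly supported distribution are linearly independent, so $h=0$. Therefore $\sR_I$ is onto.

\medskip
For the rest of the proof, assume \eqref{e:member}. By the closed graph theorem,
\begin{equation}\label{e:bounded}
\|\partial_t^k\gamma u\|_{L_q(0,T;H^s(\Gamma))}\le C\|y_0\|_{\sD(\sA^\alpha)}.
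\end{equation}

\noindent
5. {\em Necessity of (a).} Put $\pi(u,w,z)=\gamma w\in H^{1/2}(\Gamma)$, so that $\pi\sA y=\gamma u$. We first show that, if $y_j=(u_j,w_j,z_j)\rightharpoonup0$ in $\sD(\sA)$, then
\begin{equation}\label{e:equiv}
\|\pi y_j\|_{1/2}\to0\iff\|\pi\sA y_j\|_{1/2}\to0.
\end{equation}
The sequences $u_j,w_j,z_j$ are weakly null in $H^1$. By \eqref{e:generator} and the compactness of $H^1\subset L_2$,
\[
a_f(u_j,\phi_j)+a_s(w_j,\psi_j)\to0\qquad\text{whenever }(\phi_j,\psi_j)\rightharpoonup0\text{ in }\mathbb V.
\]
If $\gamma w_j\to0$, the pair $(0,w_j-D_0\gamma w_j)$ gives $|w_j|_1\to0$. The pair $(u_j,z_j)$ then gives $|u_j|_1\to0$.

Conversely, let $\gamma u_j\to0$. Since $\Omega_f$ is connected and Lipschitz, the map $\gamma:V\to\{f\in H^{1/2}(\Gamma):\langle f,\nu\rangle=0\}$ has a bounded linear right inverse $\mathcal E$ \cite[Section III.3]{Ga}. The pair $(u_j-\mathcal E\gamma u_j,0)$ gives $|u_j|_1\to0$. Next, let $\psi_j=w_j-\langle w_j,\nu\rangle x/(3|\Omega_s|)$. It has zero flux, and $|\psi_j-w_j|_1\to0$. The pair $(\mathcal E\gamma\psi_j,\psi_j)$ gives $|w_j|_1\to0$. This proves \eqref{e:equiv}.

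Suppose now that $s>\frac12$, and fix an integer $n\ge\max(\alpha,k+2)$. By \eqref{e:bounded}, the maps $y_0\mapsto r^{-1}\int_0^r\partial_t^k\gamma u\,dt$ are compact from $\sD(\sA^n)$ to $H^{1/2}(\Gamma)$. As $r\to0$ they converge in operator norm to $\pi\sA^{k+1}$, which is therefore compact.

Let $(f_j)$ be orthonormal in $H^{1/2}(\Gamma)$, and let $y_j=(\omega-\sA)^{-n}(0,D_0f_j,0)$. Then $y_j\rightharpoonup0$ in $\sD(\sA^n)$, so $\pi\sA^{k+1}y_j\to0$. By \eqref{e:equiv}, $\pi\sA^iy_j\to0$ for all $0\le i\le n$. Hence $f_j=\pi(\omega-\sA)^ny_j\to0$, a contradiction.

\medskip\noindent
6. {\em Necessity of (b).} Choose $I\Subset(0,T)$ as in step 3, and $0\ne h\in C_c^\infty(I)$. With the family (F2) and $\delta=N^{-1/2}$, let
\[
g=e^{\omega t}\partial_t^k\big(h(t)e^{iNt}\big)\phi_\delta=N^kh_N(t)e^{iNt}\phi_\delta.
\]
Here $h_N\to i^ke^{\omega t}h$ in $C_c^\infty(I)$ as $N\to\infty$. Integration by parts, \eqref{e:bounded} and \eqref{e:bump} give $\sN_\alpha(g)\le CN^{-s/2}$.

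By Lemma~\ref{l:test}(i), the interval $|\tau-N|\le1$ contributes at least $cN^{k-\alpha-1/2}$ to the left-hand side of \eqref{e:lower}. The last term of \eqref{e:lower} is $O(N^{k-\alpha-3/4})$. Letting $N\to\infty$, we obtain $k-\alpha-\frac12\le-\frac s2$, which is (b).

\medskip\noindent
7. {\em Necessity of (c).} We need only consider $1/q\le\beta$, where $\beta=\kappa+\frac14\le\frac34$. If $1/q<\beta$, decrease $q$ if necessary so that $\kappa<1/q<\beta$. In all cases \eqref{e:u2Lq} now applies. The map $y_0\mapsto\tilde u_0$ in \eqref{e:decomp} is onto $\sD(A^\alpha)$, so \eqref{e:bounded} implies
\begin{equation}\label{e:stokesbound}
\|\gamma e^{At}b\|_{L_q(0,T;H^s(\Gamma))}\le C|(-A)^{\alpha-k}b|_0
\end{equation}
for all finite combinations $b$ of eigenfunctions.

The vectors $b_\delta'=\delta^{s-2\beta}b_\delta$, with $b_\delta$ from Lemma~\ref{l:test}(ii), satisfy $|(-A)^{\alpha-k}b_\delta'|_0\le C$. For (F2), that lemma and \eqref{e:bump} show that $f_\delta=\gamma e^{At}b_\delta'$ satisfies
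\[
\|f_\delta\|_{L_q(0,T;H^s(\Gamma))}\ge c\,\delta^{2/q-2\beta}.
\]
This excludes $1/q<\beta$.

Let $1/q=\beta$ and $q<\infty$. The functions $f_\delta$ have norms bounded below. As $\delta\to0$ they tend to zero uniformly on each interval $[t_0,T]$, $t_0>0$. We can thus choose $\delta_j\downarrow0$ so rapidly that the spectral intervals are disjoint, and that the $f_{\delta_j}$ differ by at most $2^{-j}$ in norm from functions with disjoint supports in time. With $b=\sum_{j=1}^nb_{\delta_j}'$, inequality \eqref{e:stokesbound} gives $cn^{1/q}-C\le Cn^{1/2}$. Hence $q\ge2$.

Finally, let $q=\infty$ and $s=\beta=0$. Form the same sum $b$ for the family (F1), again with disjoint spectral intervals. By continuity at $t=0$, \eqref{e:stokesbound} gives $cn\le\re\langle b,\phi\rangle\le Cn^{1/2}$, which fails for large $n$. The proof is complete.\qed

\section{Application to the nonlinear model}\label{s:nonlinear}

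In the model of \cite{BGLT}, the term $Lu$ in \eqref{e:pde} is replaced by $(u\cdot\nabla)u$, and the stress condition becomes $\sigma(w)\nu=\epsilon(u)\nu-p\nu-\frac12(u\cdot\nu)u$. The interface remains fixed. Local strong solutions are known for elastic data above the energy level \cite{BGLT2,KTZ}. Here the data are real and only of finite energy, and the domains are as in Section~\ref{s:model}.

Define $B:V\times V\to V'$ by the form
\[
b(u,v,\phi)=((u\cdot\nabla)v,\phi)+\tfrac12\langle(u\cdot\nu)v,\phi\rangle.
\]
For real fields, $b(u,v,\phi)=-b(u,\phi,v)$. The embeddings $V\subset L_6(\Omega_f)$ and $\gamma V\subset L_4(\Gamma)$, together with \eqref{e:trace}, give
\begin{equation}\label{e:b}
|b(u,v,\phi)|\le C|v|_1\min\big\{|u|_0^{1/2}|u|_1^{1/2}|\phi|_1,\ |u|_1|\phi|_0^{1/2}|\phi|_1^{1/2}\big\}.
\end{equation}

\begin{definition}
A \emph{Leray solution} is a real, weakly continuous function $(u,w,w_t):[0,\infty)\to Y$ of at most linear growth, with initial value $y_0$ and the following properties.
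\begin{itemize}
\item $u\in L_2(0,\infty;V)$ and $\gamma w(t)=\gamma w_0+\int_0^t\gamma u$.
\item For some $\Sigma\in L_{2,\rm loc}([0,\infty);H^{-1/2}(\Gamma))$ and all $\psi\in H^1(\Omega_s)$,
\begin{equation}\label{e:weak}
\frac d{dt}(w_t,\psi)+a_s(w,\psi)=\langle\Sigma,\psi\rangle,\qquad u'=Au-B(u,u)-\gamma^*\Sigma.
\end{equation}
\item For $t_0=0$ and for a.e.\ $t_0>0$, and for all $t\ge t_0$,
\begin{equation}\label{e:sei}
|u(t)|_0^2+2\int_{t_0}^t|u|_1^2\le|u(t_0)|_0^2-2\int_{t_0}^t\langle\Sigma,u\rangle.
\end{equation}
\end{itemize}
\end{definition}

\begin{theorem}\label{t:nonlinear}
For every real $y_0\in Y$ there is a Leray solution. For each Leray solution there is a relatively closed set $\mathcal T\subset(0,\infty)$, of zero $\frac12$-dimensional Hausdorff measure, such that
\begin{equation}\label{e:nltrace}
\gamma u\in H^{(1-s)/2}(J;H^s(\Gamma)),\qquad0\le s\le\tfrac12,
\end{equation}
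on every interval $J\Subset(0,\infty)\setminus\mathcal T$. If $u_0\in\sD(A^{1/4})$, then \eqref{e:nltrace} also holds on $J=(0,T)$ for some $T>0$.
\end{theorem}

The treatment of exceptional times follows Leray \cite{Le} and Scheffer \cite{Sc}. It applies here because \eqref{e:stress} places the flow driven by the elastic stress in the critical space $L_4(0,T;V)$.

\begin{proof}
1. {\em The stress.} Take the Laplace transform, in the sense of distributions, of the first equation in \eqref{e:weak}. It shows that $\hat\Sigma=\sigma(\hat w)\nu$ is given by \eqref{e:split}, with $\gamma z=\gamma\hat u$. By \eqref{e:Zupper}, $\|Z(\lambda)f\|_{-1/2}\le C[f]_\lambda$. Hence
\begin{equation}\label{e:Sigma}
\|e^{-\omega t}\Sigma\|_{L_2(0,\infty;H^{-1/2}(\Gamma))}\le C\big(\|y_0\|_Y+\|u\|_{L_2(0,\infty;V)}\big).
\end{equation}
This argument also applies if $\Sigma$ is known at first only as the distribution defined by that equation.

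Let $u_\Sigma$ solve $u_\Sigma'=Au_\Sigma-\gamma^*\Sigma$, $u_\Sigma(0)=0$. By \eqref{e:stress}, for every finite $T$,
\[
u_\Sigma\in\sX^0(0,T)\subset H^{1/4}(0,T;V)\subset L_4(0,T;V).
\]

\noindent
2. {\em Existence.} Let $\Pi_n$ project onto the first $n$ (real) eigenfunctions of $A$, and let $B_n(u)=\Pi_nB(\Pi_nu,\Pi_nu)$. This map is locally Lipschitz on $H$, and $(B_n(u),u)=0$ for real $u$. With $L=0$, solve
\[
y_n'=\sA y_n-(B_n(u_n),0,0),\qquad y_n(0)=y_0.
\]
For the mild solution, $|u_n|_0^2+a_s(w_n,w_n)+|z_n|_0^2+2\int_0^t|u_n|_1^2$ is constant, so the solution is global. It satisfies \eqref{e:weak} with $B_n$, and its stress $\Sigma_n$ obeys \eqref{e:Sigma}. Consequently \eqref{e:sei} holds for it with equality. By \eqref{e:b}, $u_n'$ is bounded in $L_{4/3}(0,T;V')$.

The Aubin-Lions lemma gives a subsequence along which $u_n\to u$ weakly in $L_2(0,\infty;V)$ and strongly in every $L_2(0,T;H)$. We may also assume that $u_n(t)\to u(t)$ in $H$ weakly for all $t$ and strongly for a.e.\ $t$. Weak compactness and \eqref{e:b} allow passage to the limit in \eqref{e:weak} and in the identity for $\gamma w_n$.

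To obtain \eqref{e:sei}, it suffices to show that $\Sigma_n\to\Sigma$ strongly in the norm of \eqref{e:Sigma}. With $d_n=\hat u_n-\hat u$ we have $\hat\Sigma_n-\hat\Sigma=Z(\lambda)\gamma d_n$, so
\[
\int\|\hat\Sigma_n-\hat\Sigma\|_{-1/2}^2\,d\tau\le C\int|d_n|_0|d_n|_1\,d\tau+C\int|\lambda|^{-1}|d_n|_1^2\,d\tau.
\]
The first integral tends to zero by Plancherel's theorem. The functions $|d_n|_1$ are bounded in both $L_2(d\tau)$ and $L_\infty(d\tau)$, so for the second integral pointwise convergence suffices. Test the difference of the transformed fluid equations with $d_n$ and take real parts. By \eqref{e:positive} and \eqref{e:b},
\[
|d_n|_1^2\le C|d_n|_0^{1/2}|d_n|_1^{1/2}.
\]
Since $|d_n(\lambda)|_0\to0$ for each $\lambda$, the claim follows.

\smallskip\noindent
3. {\em A local criterion.} Consider any Leray solution. On $J=(t_0,t_0+\ell)$, $\ell\le1$, put
\[
u_*(t)=u_\Sigma(t)+e^{A(t-t_0)}(u-u_\Sigma)(t_0),\qquad
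Q(v_1,v_2)(t)=-\int_{t_0}^te^{A(t-r)}B(v_1,v_2)\,dr.
\]
Let $v_1,v_2\in L_4(J;V)$. The boundary part of $B(v_1,v_2)$ lies in $L_2(J;L_2(\Gamma))$. The interior part lies in $L_2(J;L_{3/2}(\Omega_f))$, and so defines an element of $L_2(J;\sD(A^{1/4})')$, because $\sD(A^{1/4})=[H,V]_{1/2}\subset L_3(\Omega_f)$. Both $\|\gamma\phi\|_0$ and $|(-A)^{1/4}\phi|_0$ are at most $C|\lambda|^{-1/4}|\phi|_{(\lambda)}$. Thus \eqref{e:resolvent} and Plancherel's theorem give
\[
\|Q(v_1,v_2)\|_{L_4(J;V)}+\|Q(v_1,v_2)\|_{\sX^0(J)}\le C\|v_1\|_{L_4(J;V)}\|v_2\|_{L_4(J;V)},
\]
with $C$ independent of $J$. By the contraction principle there is $\varepsilon_0>0$ such that $v=u_*+Q(v,v)$ has a solution $v\in L_4(J;V)$ whenever
\begin{equation}\label{e:small}
\|u_*\|_{L_4(J;V)}\le\varepsilon_0.
\end{equation}

Suppose in addition that \eqref{e:sei} holds from $t_0$. We have $v'\in L_2(J;V')$ and $u'\in L_{4/3}(J;V')$. Mollification in time therefore justifies the energy equality for $v$ and the product rule for $(u,v)$. Combining these with \eqref{e:sei} and \eqref{e:b}, we find for $d=u-v$
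\[
|d(t)|_0^2+2\int_{t_0}^t|d|_1^2\le-2\int_{t_0}^tb(d,v,d)\le\int_{t_0}^t\big(|d|_1^2+C|v|_1^4|d|_0^2\big).
\]
By Gronwall's lemma, $u=v\in L_4(J;V)$.

If $u_0\in\sD(A^{1/4})$ and $t_0=0$, then $u_*\in\sX^0(0,1)$ by \eqref{e:even}. So \eqref{e:small} holds for small $\ell$, and $u\in\sX^0(0,\ell)$. With \eqref{e:Xtrace}, this proves the last assertion.

\smallskip\noindent
4. {\em The exceptional set.} Let $\mathcal T$ consist of the positive times that have no neighbourhood $J$ with $u\in L_4(J;V)$. This set is relatively closed. If $u\in L_4(J;V)$, uniqueness for the linear Stokes problem gives $u=u_*+Q(u,u)$ on $J$. So $u$ is locally of class $\sX^0$ outside $\mathcal T$, and \eqref{e:nltrace} follows from \eqref{e:Xtrace}.

Let $t^*\in\mathcal T$, and take $t_0<t^*$ and $\ell=2(t^*-t_0)$. If $t_0$ is close to $t^*$, then $\|u_\Sigma\|_{L_4(J;V)}\le\varepsilon_0/2$. By step 3, \eqref{e:small} fails for a.e.\ such $t_0$. Since $e^{At}$ is a contraction on $V$, this forces $\ell^{1/4}|(u-u_\Sigma)(t_0)|_1>\varepsilon_0/2$. Therefore
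\[
\int_{t^*-r}^{t^*}|u-u_\Sigma|_1^2\,dt\ge cr^{1/2}\qquad\text{for all small }r.
\]
For a locally integrable function $f$, the set of $t$ with $\limsup_{r\to0}r^{-1/2}\int_{t-r}^{t+r}|f|>0$ has zero $\frac12$-dimensional Hausdorff measure \cite[Section 2.4.3]{EG}. We conclude by taking $f=|u-u_\Sigma|_1^2$.
\end{proof}

\end{document}
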